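\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\em Proof.}}{\hfill$\square$\par\medskip}
\newcommand{\trans}{^{\mathrm{\scriptscriptstyle T}}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}

\begin{document}
\title{Calibrating Likelihood Intervals for Mat\'ern Covariance Parameters over All Sampling Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals for the parameters of a Mat\'ern covariance are usually justified by choosing an asymptotic framework, and their coverage can be poor when the choice does not suit the data. We ask whether likelihood ratio intervals can be calibrated once, for all designs and all values of the range. For known smoothness and an unrestricted parameter space, we show that the likelihood ratio statistic has a chi-squared tail up to a polynomial factor, uniformly over sample sizes, designs and true parameter values. For the microergodic parameter in dimension at most four, Wilks' theorem holds whenever the sum of squared nearest neighbour correlations grows faster than $(\log n)^2$. This rate is sharp. Below it, the statistic can have the limit law of a change-point problem although the estimator is consistent, and a nominal 95\% interval then has limiting coverage 73\%. The smallest cut-off that guarantees asymptotic 95\% coverage whenever the parameter is consistently estimable lies between 7.35 and 7.38. We also obtain a universal lower confidence bound for the range, valid under infill sampling, where the range has no consistent estimator.
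\end{abstract}

\section{Introduction}

Consider a mean zero Gaussian process on $\Re^d$ with the Mat\'ern covariance
\begin{equation}\label{eq:matern}
\mathrm{cov}\{Z(s),Z(s')\}=\sigma^2K(\|s-s'\|/\rho),\qquad
K(r)=\frac{r^\nu\mathcal K_\nu(r)}{\Gamma(\nu)2^{\nu-1}},
\end{equation}
where $\mathcal K_\nu$ is the modified Bessel function and the smoothness $\nu>0$ is known. What theory says about the variance $\sigma^2$ and the range $\rho$ depends on how the design is imagined to grow. On an increasing domain both parameters behave regularly \citep{mardia,bachoc}. On a fixed domain with $d\le3$ neither has a consistent estimator, although the microergodic parameter $c=\sigma^2/\rho^{2\nu}$ does \citep{zhang,wang}. The picture changes again when $d\ge4$ \citep{anderes,pillai}.

\citet{kaufman} showed that at fixed $c$ the covariance matrix of any design increases with $\rho$ in the positive semi-definite order. From this they obtained the fixed-domain limit law of the maximum likelihood estimator of $c$ when $\rho$ is estimated over a compact interval. Their confidence intervals improve greatly on those that fix $\rho$. Yet in their Table 1 the coverage of the improved 95\% interval still falls to 64\% when the range is short. They also point out that a finite design does not tell us which framework it belongs to, and that the data can be informative about $\rho$ even though the estimator is inconsistent. These observations suggest a question. Is there a single cut-off for the likelihood ratio that gives valid intervals whatever the design and whatever the true range, and if so, how large must it be?

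Later work has continued to start from a framework. \citet{castruccio} proves efficiency of maximum likelihood for a wide class of models on a fixed bounded domain, with the non-microergodic parameters confined to a compact set, and \citet{simas} prove local asymptotic normality on grids. \citet{chang} and \citet{chu} treat mixed-domain sampling under conditions on the growth of the design. For the range under infill sampling, \citet{zimmerman} and \citet{li} describe non-degenerate limits for likelihood and Bayesian inference. Profile likelihood intervals are used in practice \citep{xu}, but we know of no guarantee for them that is uniform over designs. General finite-sample theory \citep{spokoiny} assumes regularity and identifiability conditions, which are the difficulty here, and the universal method of \citet{wasserman} replaces the likelihood ratio by a different statistic.

We show that a single cut-off exists. Theorem \ref{thm:finite} bounds the tail of the likelihood ratio statistic for every finite design, with no bounds on $\rho$. Theorem \ref{thm:ville} turns the monotonicity of Kaufman and Shaby into a one-sided maximal inequality with constant one. Theorems \ref{thm:asymp} and \ref{thm:example} locate the asymptotic 95\% cut-off for $c$ between 7.35 and 7.38, and give a sharp condition on the design under which the usual 3.84 suffices.

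\section{Theory for Likelihood Intervals}

\subsection{Preliminaries}

We observe $Z_n=\{Z(s_1),\ldots,Z(s_n)\}\trans$ at $n\ge2$ distinct sites in $\Re^d$. Let $\cL(\sigma^2,\rho)$ be the likelihood, let $\cL^*(\rho)=\max_{\sigma^2}\cL(\sigma^2,\rho)$, and let a subscript zero mark true values. With all suprema taken over positive parameter values without further restriction, define
\[
\Lambda=2\log\frac{\sup\cL}{\cL(\sigma_0^2,\rho_0)},\qquad
\Lambda_c=2\log\frac{\sup\cL}{\sup_\rho\cL(c_0\rho^{2\nu},\rho)},\qquad
\Lambda_\rho=2\log\frac{\sup_\rho\cL^*(\rho)}{\cL^*(\rho_0)}.
\]
Restricting the last supremum to $\rho\ge\rho_0$ or to $\rho\le\rho_0$ defines $\Lambda_\rho^+$ and $\Lambda_\rho^-$. The likelihood interval for $c$ with cut-off $x$, which need not be connected, covers $c_0$ exactly when $\Lambda_c\le x$, and similarly for $\rho$.

Let $r_i$ be the distance from $s_i$ to its nearest neighbour. Call a set $h$-separated if its points are at least $h$ apart, and let $N(h)$ be the largest size of an $h$-separated set of sites. Comparing volumes gives
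\begin{equation}\label{eq:doubling}
N(ah)\le N(h)\le(3a)^dN(ah)\qquad(a\ge1).
\end{equation}
Our conditions involve two summaries of the design,
\[
Q=\sum_{i=1}^nK(r_i/\rho_0)^2,\qquad V=\int_0^1N(\rho_0h)h^3\,\mathrm dh .
\]
The first is the sum of squared nearest neighbour correlations. When $d\le3$, the second is comparable to the number of cells of side $\rho_0$ that contain a site.

We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on $\nu$ and $d$ unless stated otherwise, and $a\asymp b$ if also $b\lesssim a$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, $\|\cdot\|_\op$ is the operator norm, and $\preceq$ is the positive semi-definite order.

In proofs we rescale so that $\sigma_0^2=\rho_0=1$. Put $t=\log\rho$ and $K_t(r)=K(re^{-t})$, and let a dot denote differentiation in $t$. Let $\Gamma_t$ be the correlation matrix of $Z_n$, and let $\Sigma_t=e^{2\nu t}\Gamma_t$ be its covariance matrix when $c=1$. For $w\in\Re^n$, $p>d$ and $0<h\le\infty$, define
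\[
\cE_p(h)=\int_{\Re^d}\Big|\sum_jw_je^{i\omega\trans s_j}\Big|^2(h^{-2}+\|\omega\|^2)^{-p/2}\,\mathrm d\omega .
\]
With $\beta=2\nu+d$, the form $w\trans\Sigma_tw$ is a constant multiple of $\cE_\beta(e^t)$. Hence
\begin{equation}\label{eq:order}
\Sigma_t\preceq\Sigma_{t'}\preceq e^{\beta(t'-t)}\Sigma_t\qquad(t<t').
\end{equation}
The first inequality is Lemma 1 of \citet{kaufman}; for the second, compare \citet{mure}.

We use the following consequences of standard Bessel expansions \citep[Sections 9.6 and 9.7]{abramowitz}. The function $K$ decreases, $K(r)\asymp(1+r)^{\nu-1/2}e^{-r}$, and $1-K(r)\gtrsim\min(r^2,1)$. For $r\ge1/2$ we have $|K''(r)|\lesssim-K'(r)\asymp K(r)$. The function $g(r)=-rK'(r)/\{1-K(r)\}$ tends to $2\min(\nu,1)$ at zero, so $g(r)\asymp(1+r)K(r)$ for all $r>0$. By diagonal dominance there is a constant $r_0\ge1$ such that, on any $r_0$-separated set, the unit-range correlation matrices with smoothness $\nu$ and $\nu+1$ have eigenvalues in $[1/2,3/2]$.

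\subsection{Distinguishing Two Values of the Range}

Fix $t<t'$, put $\tau=t'-t$, and let $x_1,\ldots,x_n\in[0,\beta\tau]$ be the logarithms of the eigenvalues of $\Sigma_t^{-1}\Sigma_{t'}$. The Hellinger affinity of $N(0,e^u\Sigma_t)$ and $N(0,\Sigma_{t'})$ is $e^{-\Phi(u)}$, where
\[
\Phi(u)=\sum_k\phi(x_k-u),\qquad\phi(x)=\tfrac12\log\cosh(x/2)\asymp\min(x^2,|x|).
\]
In particular, deleting sites cannot increase $\Phi(u)$. The quantity $D(t,t')=\min_u\Phi(u)$ measures how well the two ranges can be distinguished when the variance is unknown. To bound it we first count eigenvalues, using local polynomial approximation in the manner of \citet{birman}.

\begin{lemma}\label{lem:count}
Let $t=0$, $\theta=\min(\tau,1)$ and $y_k=e^{x_k}-1$. Put $\eta(h)=\theta h^2$ for $h\le1$ and $\eta(h)=\theta h^{2\nu}$ for $h>1$. There is $\kappa\in(0,1)$, depending only on $\nu$ and $d$, such that for $0<h\le e^\tau$,
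\begin{enumerate}
\item at least $\kappa N(h)$ of the $y_k$ are at least $\kappa\eta(h)$;
\item if $h\le1$, at most $N(h)/\kappa$ of the $y_k$ exceed $\eta(h)/\kappa$;
\item at least $\kappa n-N(h)/\kappa$ of the $y_k$ are at most $\eta(h)/\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the minimax principle it suffices to bound $w\trans(\Sigma_\tau-\Sigma_0)w/w\trans\Sigma_0w$ on subspaces of suitable dimension. The numerator is a constant multiple of $\int_0^\tau e^{-2v}\cE_{\beta+2}(e^v)\,\mathrm dv$, so
\begin{equation}\label{eq:diff}
\theta\cE_{\beta+2}(1)\lesssim w\trans(\Sigma_\tau-\Sigma_0)w\lesssim\theta\cE_{\beta+2}(\infty).
\end{equation}

For part 1, let $w$ be supported on an $r_0h$-separated set of $N(r_0h)\asymp N(h)$ sites. Then $\cE_p(h)\asymp h^{p-d}\|w\|^2$ for $p=\beta,\beta+2$. If $h\le1$, splitting the integral at $\|\omega\|=1/h$ gives
\[
\cE_\beta(1)\lesssim h^{-2}\cE_{\beta+2}(1)+\cE_\beta(h)\lesssim h^{-2}\{\cE_{\beta+2}(1)+\cE_{\beta+2}(h)\}\le2h^{-2}\cE_{\beta+2}(1),
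\]
and \eqref{eq:diff} applies. If $h^{2\nu}\ge6$, use instead $w\trans\Sigma_\tau w\ge w\trans\Sigma_{\log h}w\ge h^{2\nu}w\trans\Sigma_0w/3$. The remaining values of $h$ follow from the case $h=1$.

Next we construct a subspace $W_h$, of codimension $\lesssim N(h)$, on which
\begin{equation}\label{eq:poly}
\cE_p(\infty)\lesssim\cE_p(h)\qquad(p=\beta,\beta+2).
\end{equation}
By scaling take $h=1$. Fix an integer $m$ with $2m\ge\beta+2$, and a smooth partition of unity $\chi_j=\chi(\cdot-j)$ $(j\in\mathbb Z^d)$ supported in balls $B_j$. Let $W_1$ consist of the $w$ with $\sum_iw_i\chi_j(s_i)\pi(s_i)=0$ for all $j$ and all polynomials $\pi$ of degree less than $m$. Only $O\{N(1)\}$ of the balls contain a site, which bounds the codimension.

For a Schwartz function $\psi$, Poincar\'e's inequality gives such polynomials $\pi_j$ with $\|\psi-\pi_j\|_{H^m(B_j)}\lesssim\|\nabla^m\psi\|_{L^2(B_j)}$. Then $\tilde\psi=\sum_j\chi_j(\psi-\pi_j)$ satisfies $\|\tilde\psi\|_{H^m}\lesssim\|\nabla^m\psi\|_{L^2}$, and for $w\in W_1$,
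\[
\Big|\sum_iw_i\psi(s_i)\Big|^2=\Big|\sum_iw_i\tilde\psi(s_i)\Big|^2\lesssim\cE_{2m}(1)\|\nabla^m\psi\|_{L^2}^2 .
\]
By duality $\cE_{2m}(\infty)\lesssim\cE_{2m}(1)\le\cE_p(1)$. Splitting at $\|\omega\|=1$ gives $\cE_p(\infty)\lesssim\cE_{2m}(\infty)+\cE_p(1)$, which proves \eqref{eq:poly}.

If $h\le1$, then $\cE_{\beta+2}(h)\le h^2\cE_\beta(h)\le h^2\cE_\beta(1)$, so \eqref{eq:diff} and \eqref{eq:poly} give part 2.

Part 2 implies part 3 when $h\le1$. Applied at $h=1$, together with \eqref{eq:doubling}, it also implies part 3 when $\tau\le1$ or when $N(1)/n$ is below a small constant. Otherwise $h>1$, $\theta=1$, and there is an $r_0$-separated set of $n'\gtrsim n$ sites. On this set $\Sigma_0\succeq I/2$, while $\Sigma_{\log h}$ has trace $n'h^{2\nu}$. So $w\trans\Sigma_{\log h}w\le4h^{2\nu}w\trans\Sigma_0w$ on a subspace of dimension at least $n'/2$. On its intersection with $W_h$, \eqref{eq:poly} gives $w\trans\Sigma_\tau w\lesssim h^{2\nu}w\trans\Sigma_0w$.
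\end{proof}

We now compare $D$ with an explicit function of the design. Define
\[
V_t=\int_0^1N(e^th)h^3\,\mathrm dh,\qquad
\Delta_i=\log\frac{1-K_t(r_i)}{1-K_{t'}(r_i)}=\int_t^{t'}g(r_ie^{-v})\,\mathrm dv,
\]
\[
\Omega(t,t')=\min\Big(\tau^2V_t,\ \sum_i\Delta_i^2\Big).
\]
The function $V_t$ is continuous and non-increasing, with $1/4\le N(e^t)/4\le V_t\le n/4$. Also
\begin{equation}\label{eq:Delta}
\tau K_{t'}(r_i)\lesssim\Delta_i\lesssim\tau\qquad(\tau\le1).
\end{equation}
For the lower bound, integrate over those $v\in[t,t']$ with $t'-v\le1/(1+r_ie^{-t'})$, where $K_v(r_i)\asymp K_{t'}(r_i)$.

\begin{lemma}\label{lem:div}
There is $\varepsilon_0\in(0,1/4)$, depending only on $\nu$ and $d$, such that for every design and all $t<t'$,
\begin{enumerate}
\item $\Omega\lesssim(1+D)^3$, and $\Omega\lesssim D$ if $\tau\le1$;
\item if $\tau\le1$, then $\sum_kx_k^2\lesssim\tau^2V_t$ and $\sum_kx_k\lesssim\int_0^1N(e^th)h\,\mathrm dh$;
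\item if $\tau\le1$ or $\sum_i\Delta_i^2\le\varepsilon_0$, then $\sum_k(x_k-2\nu\tau)^2\lesssim\sum_i\Delta_i^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling take $t=0$. For part 1 we first show that
\begin{equation}\label{eq:lower}
D\gtrsim\theta^2V_0\quad\text{or}\quad D\gtrsim\sum_i\min(\Delta_i,1)^2 .
\end{equation}
Let $u\ge0$ minimize $\Phi$, and put $y=e^u-1$. If $y_k\le y/2$ or $y_k\ge2y$, then $|x_k-u|\gtrsim\min(u,1)$.

Suppose that $y\le\kappa\eta(e^\tau)/2$. We claim that $D\gtrsim n\min(u,1)^2$, and may assume $y>0$. Define $h_-<h_+\le e^\tau$ by $\eta(h_-)=\kappa y/2$ and $\eta(h_+)=2y/\kappa$. Their ratio is bounded, so $N(h_-)\asymp N(h_+)$. By Lemma \ref{lem:count}, at least $\kappa N(h_+)$ indices have $y_k\ge2y$, and at least $\kappa n-N(h_-)/\kappa$ have $y_k\le y/2$. One of these numbers is $\gtrsim n$, proving the claim. The triangle inequality now gives $D\gtrsim\sum_k\min(x_k,1)^2$. Integrating part 1 of Lemma \ref{lem:count} over $h\le1$ shows that this sum is $\gtrsim\theta^2V_0$.

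Suppose instead that $y>\kappa\eta(e^\tau)/2$, so that $u\gtrsim\theta$. Divide space into cubic cells of diameter $e^\tau$, and call a cell crowded if it contains more than $k_0$ sites. Let $n_1$ sites lie in crowded cells. Apply part 3 of Lemma \ref{lem:count} to these sites alone, with $\eta(h)=\kappa^2\eta(e^\tau)/4$. Since $h\asymp e^\tau$, their packing number is $\lesssim n_1/k_0$. For a large constant $k_0$, at least $\kappa n_1/2$ of their $y_k$ are therefore below $y/2$, and $D\gtrsim\theta^2n_1$. This accounts for their share of the sum in \eqref{eq:lower}.

For each remaining site $s_i$, choose a nearest neighbour $s_i'$. A given cell contains $s_i'$ for only boundedly many $i$. To see this, fix a point $z$ in the cell and take two such sites, with $a=\|s_i-z\|\le b=\|s_j-z\|$. Then $\|s_i-s_j\|\ge r_j\ge b-e^\tau$. If they subtend an angle of at most $1/2$ at $z$, then also $\|s_i-s_j\|\le b-a/2$, so $a\le2e^\tau$. Thus those farther than $2e^\tau$ from $z$ have separated directions, and the others lie in boundedly many uncrowded cells.

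It follows that each of the families $\{Z(s_i)\}$ and $\{Z(s_i)-Z(s_i')\}$ has a correlation matrix of bounded operator norm, under both $\Sigma_0$ and $\Sigma_\tau$. Indeed, measure distance in units of the range in question, and take unit variance. The covariance matrices of $\{Z(s_i)\}$ and $\{Z(s_i')\}$ have bounded row sums. This deals with the first family and with the differences having $r_i>1$. A difference with $r_i\le1$ has variance $\gtrsim r_i^2$, and two of them have covariance $O\{r_ir_j\exp(-\|s_i-s_j\|/2)\}$ when $\|s_i-s_j\|\ge3$. Their correlations therefore have bounded absolute row sums too.

Put $S=\Sigma_\tau+e^u\Sigma_0$ and $X=S^{-1/2}(\Sigma_\tau-e^u\Sigma_0)S^{-1/2}$, so that $\|X\|^2=\sum_k\tanh^2\{(x_k-u)/2\}\lesssim D$. Write either family as $\{w_i\trans Z_n\}$, and let $e_i$ be the unit vector along $S^{1/2}w_i$. The Gram matrix of the $e_i$ has bounded operator norm, so
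\[
\sum_i\tanh^2\Big\{\frac12\Big(\log\frac{w_i\trans\Sigma_\tau w_i}{w_i\trans\Sigma_0w_i}-u\Big)\Big\}=\sum_i(e_i\trans Xe_i)^2\le\sum_i\|Xe_i\|^2\lesssim D .
\]
The logarithm equals $2\nu\tau$ for the first family and $2\nu\tau-\Delta_i$ for the second. The triangle inequality completes the proof of \eqref{eq:lower}, and with it the case $\tau\le1$ of part 1.

For every site, both $2\nu\tau$ and $2\nu\tau-\Delta_i$ lie between the extreme $x_k$. Hence $D\ge\phi(\Delta_i/2)$, and $\Delta_i\lesssim1+D$. Under the second alternative in \eqref{eq:lower} this gives $\sum_i\Delta_i^2\lesssim(1+D)^3$. Under the first, with $\tau>1$, we have $V_0\lesssim D$. If some $r_i<1$, then $\tau\lesssim\Delta_i$, so $\tau^2V_0\lesssim(1+D)^3$. If not, then $n=4V_0$, and again $\sum_i\Delta_i^2\lesssim(1+D)^3$. This proves part 1.

Part 2 follows by integrating part 2 of Lemma \ref{lem:count}, since $x_k\le\min(y_k,\beta\tau)$.

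For part 3, suppose first that $\tau\le1$. The matrix $Y=\Gamma_0^{-1/2}(\Gamma_\tau-\Gamma_0)\Gamma_0^{-1/2}$ has $\|Y\|_\op\lesssim\tau$ and $\|Y\|^2\asymp\sum_k(x_k-2\nu\tau)^2$. Let $\cI=\{i:r_i\ge r_0e^\tau\}$, let a superscript $\cI$ denote a principal submatrix, and let $\Pi$ be the orthogonal projection onto $\{\Gamma_0^{1/2}w:w\text{ supported on }\cI\}$. Since $\Gamma_0^\cI\succeq I/2$,
\[
\|Y\|^2\le\|\Pi Y\Pi\|^2+2(n-|\cI|)\|Y\|_\op^2\lesssim\|\Gamma_\tau^\cI-\Gamma_0^\cI\|^2+(n-|\cI|)\tau^2 .
\]
Each $i\notin\cI$ has $\Delta_i\gtrsim\tau$, which bounds the second term. For the first, put $\delta(r)=K_\tau(r)-K_0(r)=\int_0^\tau\dot K_v(r)\,\mathrm dv$. Then $\delta(ar)\lesssim e^{-a/2}\delta(r)$ for $a\ge1$ and $r\ge e^\tau$. For $i\in\cI$, the sites with $r_j\ge r_i$ are $r_i$-separated, so
\[
\sum_{j\ne i:\,r_j\ge r_i}\delta(\|s_i-s_j\|)^2\lesssim\delta(r_i)^2\le\Delta_i^2 .
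\]
Summing over $i\in\cI$ counts every pair and gives the result. If $\tau>1$ and $\sum_i\Delta_i^2\le\varepsilon_0$ with $\varepsilon_0$ small, then \eqref{eq:Delta}, applied to $[\tau-1,\tau]$, puts every site in $\cI$. Both correlation matrices then have eigenvalues in $[1/2,3/2]$, and the same argument applies.
\end{proof}

\subsection{Coverage in Finite Samples}

Although $D$ need not be quadratic in $\tau$ at the scale that matters statistically, $\Omega$ is superadditive. This is enough for the chaining method of \citet[Chapter I]{ibragimov}.

\begin{theorem}\label{thm:finite}
For each $\nu>0$ and $d\ge1$ there is a constant $C$ such that, for all $n\ge2$, all designs, all $\sigma_0^2,\rho_0>0$ and all $x\ge0$,
\[
\pr(\Lambda_\rho>x)\le C(1+x)^3e^{-x/2},\qquad\pr(\Lambda>x)\le C(1+x)^4e^{-x/2}.
\]
\end{theorem}

\begin{proof}
Let $\xi=\Sigma_0^{-1/2}Z_n$, $P_t=\Sigma_0^{1/2}\Sigma_t^{-1}\Sigma_0^{1/2}$ and $\zeta_t=\xi\trans P_t\xi/\xi\trans\xi$. Then
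\[
R(t)=\cL^*(e^t)/\cL^*(1)=|P_t|^{1/2}\zeta_t^{-n/2}
\]
is the density, relative to the uniform law, that $\xi/\|\xi\|$ would have if the range were $e^t$. In particular $ER(t)=1$. We need two further moment bounds.

Let $\Phi$ and $D$ refer to the pair $\{0,t\}$. Integrating out $\|\xi\|$ shows that the affinity of $N(0,I)$ and $N(0,e^{-u}P_t^{-1})$ is $E[R(t)^{1/2}\exp\{-n\phi(u+\log\zeta_t)\}]$. Integrating over $u$,
\[
E\{R(t)^{1/2}\}\int e^{-n\phi(u)}\,\mathrm du=\int e^{-\Phi(u)}\,\mathrm du .
\]
Since $\phi$ is convex and $\phi(2a)\le4\phi(a)$, we have $\phi(a+b)\le2\phi(a)+2\phi(b)$. If $u^*$ minimizes $\Phi$, then $n\phi(u-u^*)\le4\Phi(u)$, and hence $\Phi(u)\ge D/2+n\phi\{(u-u^*)/8\}$. Therefore
\begin{equation}\label{eq:aff}
E\{R(t)^{1/2}\}\le8e^{-D/2}.
\end{equation}

The second bound is
\begin{equation}\label{eq:fourth}
E|R(t')^{1/4}-R(t)^{1/4}|^4\lesssim\Omega(t,t')^2\qquad(t<t').
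\end{equation}
The left side is at most 2, so assume $\Omega\le\varepsilon_0$. Since $V_t\ge1/4$, parts 2 and 3 of Lemma \ref{lem:div} give $u\in\{0,2\nu\tau\}$ such that $z_k=x_k-u$ satisfies $\sum_kz_k^2\lesssim\Omega$. Let $f_1$ and $f_2$ be the densities of $N(0,e^u\Sigma_t)$ and $N(0,\Sigma_{t'})$. Minkowski's inequality along rays bounds the left side of \eqref{eq:fourth} by $\int(f_1^{1/4}-f_2^{1/4})^4$. This is the fourth difference, with step $1/4$, of
\[
J(\lambda)=\int f_1^\lambda f_2^{1-\lambda}=\prod_ke^{\lambda z_k/2}(1-\lambda+\lambda e^{z_k})^{-1/2}\qquad(0\le\lambda\le1).
\]
Now $\log J=O(\Omega)$, so $J=1+\log J+O(\Omega^2)$, and the fourth derivative of $\log J$ is $O(\sum_kz_k^4)$. This proves \eqref{eq:fourth}.

Each of the two terms defining $\Omega$ is superadditive over adjacent intervals, and hence so is their minimum. Put $F(t)=\Omega(0,t)$ for $t\ge0$ and $F(t)=-\Omega(t,0)$ for $t<0$. Then $F$ is continuous and strictly increasing, and $\Omega(t,t')\le F(t')-F(t)$ when $t$ and $t'$ have the same sign. By \eqref{eq:fourth} and Kolmogorov's continuity theorem, the oscillation of $R^{1/4}$ over an interval on one side of zero, on which $F$ increases by $l$, has fourth moment $\lesssim l^2$.

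For an integer $j\ge0$, let $T$ be either of the two parts of $\{t:j\le|F(t)|\le j+1\}$ on either side of zero. Cutting $T$ into $m$ pieces on which $F$ increases equally gives, for $z>0$,
\[
\pr\Big(\sup_TR\ge z\Big)\le m\sup_{t\in T}\pr\{R(t)\ge z/16\}+C/(mz).
\]
With $m=1$ this is $\lesssim1/z$. By \eqref{eq:aff} and Lemma \ref{lem:div}, there is a constant $\gamma>0$ with $E\{R(t)^{1/2}\}\lesssim\exp(-4\gamma j^{1/3})$ on $T$. Taking $m=\lceil\exp(2\gamma j^{1/3})\rceil$ and summing over $j$ gives
\begin{equation}\label{eq:local}
\pr\Big\{\sup_{|F(t)|\ge b}R(t)\ge z\Big\}\lesssim(1+1/z)\exp(-\gamma b^{1/3})\qquad(b\ge0).
\end{equation}
Use the bound $1/z$ for $j<b$, and \eqref{eq:local} for the rest, with $z=e^{x/2}$ and $b=\{x/(2\gamma)\}^3$. This proves the first assertion.

Finally, $\Lambda=\Lambda_\rho+\Lambda_0$, where $\Lambda_0=\|\xi\|^2-n-n\log(\|\xi\|^2/n)$ is independent of $\Lambda_\rho$. Chernoff's bound gives $\pr(\Lambda_0\ge x)\le2e^{-x/2}$. Summing over the integer part of $\Lambda_0$ gives the second assertion.
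\end{proof}

Since $\Lambda$ dominates every profile likelihood ratio statistic, one cut-off gives simultaneous coverage $1-\alpha$ for $\sigma^2$, $\rho$, $c$ and all other functions of the parameters, whether or not they can be estimated consistently. As $\alpha\to0$ this cut-off is $2\log(1/\alpha)+O\{\log\log(1/\alpha)\}$, as for a chi-squared quantile.

When $c$ is known, one side of the likelihood obeys a bound with no unspecified constant. It has the form of Ville's inequality for a martingale, although there is no martingale in $\rho$. The proof resembles that of the maximal inequality for associated variables \citep{newman}, with association replaced by the inequality of \citet{anderson}: if $\Sigma\preceq\Sigma'$, then $N(0,\Sigma')$ gives no more mass than $N(0,\Sigma)$ to any convex set symmetric about the origin.

\begin{theorem}\label{thm:ville}
For all $\nu$ and $d$, all designs, all true values and all $x\ge0$,
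\[
\pr\Big\{\sup_{\rho\ge\rho_0}2\log\frac{\cL(c_0\rho^{2\nu},\rho)}{\cL(\sigma_0^2,\rho_0)}>x\Big\}\le e^{-x/2}.
\]
\end{theorem}

\begin{proof}
Take $0=t_0<t_1<\cdots<t_m$, and let $G_j=N(0,\Sigma_{t_j})$ have density $f_j$. Let $B_j$ be the set on which $f_i\le e^{x/2}f_0$ for all $i\le j$, so that $B_0=\Re^n$. By \eqref{eq:order}, $\Sigma_0^{-1}-\Sigma_{t_i}^{-1}$ is positive semi-definite, so $B_j$ is symmetric and convex. By \eqref{eq:order} again, $G_j(B_{j-1})\le G_{j-1}(B_{j-1})$. Hence
\[
e^{x/2}\{1-G_0(B_m)\}\le\sum_{j=1}^mG_j(B_{j-1}\setminus B_j)\le\sum_{j=1}^m\{G_{j-1}(B_{j-1})-G_j(B_j)\}\le1 .
\]
Now let the grid increase to a dense subset of $[0,\infty)$.
\end{proof}

\subsection{Asymptotic Coverage}

We now let $n\to\infty$. The designs need not be nested, bounded or separated, and the true parameter values may change with $n$. Our basic assumption is $Q\to\infty$, without which neither $c$ nor $\rho$ is consistently estimable. Indeed, for $(t,t')=(-1,0)$ we have $\Delta_i\lesssim\min[1,-\log\{1-K(r_i)\}]\lesssim K(r_i)$. By part 3 of Lemma \ref{lem:div}, the laws with parameters $(\sigma_0^2,\rho_0)$ and $(\sigma_0^2,\rho_0/e)$ then have affinity at least $e^{-CQ}$, so no estimator is consistent under both if $Q$ stays bounded along a subsequence.

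\begin{theorem}\label{thm:asymp}
Suppose that $Q\to\infty$, and that either $d\le4$ or $V\to\infty$. Then, for every $x>0$,
\begin{enumerate}
\item $\limsup\pr(\Lambda_c>x)\le2e^{-x/2}$;
\item if $Q/(\log n)^2\to\infty$, then $\Lambda_c\to\chi_1^2$ in distribution;
\item $\limsup\pr(\Lambda_\rho^+>x)\le e^{-x/2}$.
\end{enumerate}
If $V\to\infty$, then parts 1 and 2 also hold for $\Lambda_\rho$, and part 3 also holds for $\Lambda_\rho^-$.
\end{theorem}

\begin{proof}
By passing to subsequences, on which constants may now depend, we may assume one of four cases:
\begin{center}
\begin{tabular}{ll}
(a) $V$ is bounded and $d\le4$; & (b) $V\to\infty$ and $V/n\to0$;\\
(c) $V\asymp n$ and $Q/(\log n)^2\to\infty$; & (d) $V\asymp n$ and $Q=O\{(\log n)^2\}$.
\end{tabular}
\end{center}
At most $N(1)\le4V$ sites have $r_i\ge1$, so $Q\asymp n$ in (a) and (b). Put $C_t=\Sigma_t$ in those two cases and $C_t=\Gamma_t$ in the other two. Let $\ell(u,t)$ be the log likelihood ratio of the covariance $e^uC_t$ to the true one. Write
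\[
E_t=I-C_0^{1/2}C_t^{-1}C_0^{1/2},\quad A=\dot E_0,\quad\cW(X)=\xi\trans X\xi-\tr X,\quad\bar X=X-(\tr X/n)I .
\]
For symmetric $X$, the variable $\cW(X)$ has variance $2\|X\|^2$ and fourth moment $\lesssim\|X\|^4$. It is asymptotically normal if $\|X\|$ converges and $\|X\|_\op\to0$.

{\em Localization.} Let $T_b=\{t:|F(t)|\le b\}$. By \eqref{eq:Delta}, the sum $\sum_i\Delta_i^2$ for the pair $\{0,t\}$ is $\gtrsim Q\min(t^2,1)$. Thus for fixed $b$ and large $n$,
\begin{equation}\label{eq:window}
t^2\lesssim b/\min(V,Q)\qquad(t\in T_b).
\end{equation}
On any fixed bounded interval, \eqref{eq:doubling} and \eqref{eq:Delta} show that $\Omega\asymp\tau^2V_t$ in (a) and (b), and $\Omega\asymp\sum_i\Delta_i^2$ in (c) and (d). Parts 2 and 3 of Lemma \ref{lem:div} and \eqref{eq:order} then give, on that interval,
\begin{equation}\label{eq:incr}
\|E_{t'}-E_t\|^2\lesssim|F(t')-F(t)|.
\end{equation}
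For $|t|\le1$, part 1 of the lemma also gives $|F(t)|\lesssim D\lesssim\|\bar E_t\|^2$. Hence
\begin{equation}\label{eq:nondeg}
\|\bar E_t\|^2\asymp\|E_t\|^2\asymp|F(t)|\quad(|t|\le1),\qquad\|\bar A\|\asymp\|A\|.
\end{equation}
By \eqref{eq:incr} and Kolmogorov's criterion, the processes $\cW(E_t)$ and $\cW(\bar E_t)$ on $T_b$, indexed by $F(t)$, are tight in the uniform norm.

If $\ell(u,t)\ge0$, then $R(t)\ge e^{-\Lambda_0/2}$. By \eqref{eq:local}, all such $t$ lie in $T_b$ with probability arbitrarily near one when $b$ is large. For given $t$ the maximizing $u$ satisfies
\[
\exp(\hat u_t)=1+\{\cW(I)-\cW(E_t)-\tr E_t\}/n=1+O_p(n^{-1/2})
\]
uniformly on $T_b$, because $|\tr E_t|\le n^{1/2}\|E_t\|$. Also $2\ell(\hat u_t+v,t)\le\Lambda-n(e^{-v}-1+v)$, and $\Lambda=O_p(1)$. Every supremum in the theorem is over a set containing the true value. We may therefore restrict them all to $t\in T_b$ and $|u|\le b'n^{-1/2}$, with $b$ and $b'$ large and fixed. The remainders below are uniform on this set, and matrix remainders are in Frobenius norm unless stated otherwise.

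{\em Case} (a). Here $u=\log c$, and we have the identity
\[
2\ell(u,t)=2\ell(u,0)+2\ell(0,t)+(e^{-u}-1)\{\cW(E_t)+\tr E_t\}.
\]
As $d\le4$, \eqref{eq:doubling} gives $N(h)h^4\lesssim N(h')h'^4$ for $h\le h'$. Integrating over $h'\in[h,1]$ against $\mathrm dh'/h'$ shows that $N(h)h^4\log(1/h)\lesssim V$, so $N(h)\lesssim\min\{n,h^{-4}/\log(e/h)\}$. Now $\sum_kx_k=\log|\Sigma_{t'}|-\log|\Sigma_t|$ is additive over intervals. Part 2 of Lemma \ref{lem:div}, applied to boundedly many intervals, therefore gives
\[
|\tr E_t|\lesssim\int_0^1N(h)h\,\mathrm dh\lesssim(n/\log n)^{1/2},
\]
where the integral is split at $h=(n\log n)^{-1/4}$. Thus $\ell(u,t)=\ell(u,0)+\ell(0,t)+o_p(1)$. It follows that $\Lambda_c=\Lambda_0+o_p(1)\to\chi_1^2$, which gives parts 1 and 2 because $\pr(\chi_1^2>x)\le e^{-x/2}$. It also follows that $\log R(t)=\ell(0,t)+o_p(1)$, so Theorem \ref{thm:ville} gives part 3.

{\em Expansion in the other cases.} By \eqref{eq:window}, $T_b$ now shrinks to zero, and so $\|E_t\|_\op\to0$. With $Y=(1-e^{-u})I+e^{-u}E_t$ we have $2\ell=\cW(Y)+\tr Y+\log|I-Y|$. Expanding the logarithm, and then maximizing over $u$, gives
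\begin{align}
2\ell(u,t)&=\cW(uI+E_t)-\|uI+E_t\|^2/2+o_p(1),\label{eq:lan}\\
2\log R(t)&=\cW(\bar E_t)-\|\bar E_t\|^2/2+o_p(1).\label{eq:prof}
\end{align}
It remains to find the shape of the curve $E_t$. It differs by $o(1)$ from
\[
\tilde E_t=(I-E_t)^{-1}-I=C_0^{-1/2}(C_t-C_0)C_0^{-1/2}.
\]

In case (b), the spectral density $f_t=(e^{-2t}+\|\omega\|^2)^{-\beta/2}$ satisfies $|\ddot f_t|\lesssim\dot f_0$ for $|t|\le1$. So $\tilde E_t-tA$ lies between $\pm Ct^2A$ in the order $\preceq$. Its Frobenius norm is at most $Ct^2\|A\|\lesssim t^2V^{1/2}\to0$, and $E_t=tA+o(1)$.

In cases (c) and (d), define $r^*\to\infty$ by $K(r^*)=Q^{-1/4}$, and now let $\cI=\{i:r_i\ge r^*\}$. At most $Q^{3/2}$ sites lie outside $\cI$. Let $U$ consist of the columns of $\Gamma_0^{1/2}$ indexed by $\cI$, multiplied on the right by $(\Gamma_0^\cI)^{-1/2}$, so that $U\trans U=I$. Put
\[
\Pi=UU\trans,\qquad H=A-\Pi A\Pi,\qquad M_t=U(\Gamma_t^\cI-\Gamma_0^\cI)U\trans .
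\]
Since $\|\tilde E_t-tA\|_\op\lesssim t^2$, the matrix $\tilde E_t-\Pi\tilde E_t\Pi-tH$ has operator norm $O(1/Q)$. Its rank is at most $2Q^{3/2}$, so it is $o(1)$. Moreover,
\[
U\trans\tilde E_tU=(\Gamma_0^\cI)^{-1/2}(\Gamma_t^\cI-\Gamma_0^\cI)(\Gamma_0^\cI)^{-1/2},
\]
and $\|\Gamma_0^\cI-I\|_\op\to0$ because these sites are $r^*$-separated. Therefore
\begin{equation}\label{eq:shape}
E_t=tH+M_t+o(1),\qquad\langle M_t,H\rangle=\langle M_t,I\rangle=0 .
\end{equation}

In case (c), $|t|\log n\to0$ on $T_b$. Pairs of sites more than $4\log n$ apart contribute $o(1)$ to both $M_t$ and $t\dot M_0$. For the other pairs in $\cI$, $K_t(r)-K_0(r)=t\dot K_0(r)\{1+o(1)\}$ uniformly, because $|\ddot K_t(r)|\lesssim r\dot K_t(r)$. Hence $M_t=t\dot M_0+o(1)=t\Pi A\Pi+o(1)$, and again $E_t=tA+o(1)$.

{\em Cases} (b) {\em and} (c). By tightness, we may replace $E_t$ by $tA$ uniformly in \eqref{eq:lan}. By \eqref{eq:nondeg}, $t^2\|A\|^2\asymp b$ at the ends of $T_b$, so $\|A\|\to\infty$, while $\|A\|_\op$ is bounded. The angle between the lines spanned by $I$ and $A$ stays away from zero. Thus $2^{-1/2}\cW$ is asymptotically a standard normal vector in the plane they span, and the matrices $uI+tA$ cover any fixed ball in this plane when $b$ and $b'$ are large. The hypotheses $c=c_0$ and $\rho=\rho_0$ are lines through its origin. So $\Lambda_c$ and $\Lambda_\rho$ both tend to $\chi_1^2$, which gives all the assertions in these cases.

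{\em Case} (d). The constraint $c=c_0$ reads $u=2\nu t$ and forces $t=O(n^{-1/2})$. Since $g(re^{-v})^2\lesssim K(r)$ for $|v|\le1/2$, such $t$ have $|F(t)|\lesssim t^2\sum_iK(r_i)\le t^2(nQ)^{1/2}\to0$. Hence $\ell(u,t)=\ell(u,0)+o_p(1)$ under the constraint, and
\begin{equation}\label{eq:same}
\Lambda_c=\Lambda-\Lambda_0+o_p(1)=\Lambda_\rho+o_p(1).
\end{equation}
Along a further subsequence, $\cW(\bar E_t)/2$, indexed by $a=F(t)$, converges to a continuous centred Gaussian process $X(a)$ on $[-b,b]$, and the covariances converge too. By \eqref{eq:prof}, $\log R$ converges to $X-\mathrm{var}(X)/2$. For $0\le t\le t'$, \eqref{eq:shape} gives
\[
\langle\bar E_t,\bar E_{t'}-\bar E_t\rangle=t(t'-t)\|\bar H\|^2+\langle\Gamma_t^\cI-\Gamma_0^\cI,\Gamma_{t'}^\cI-\Gamma_t^\cI\rangle+o(1).
\]
Both terms are non-negative, since every correlation increases with the range. Thus for $0\le a\le a'$ we have $\mathrm{cov}\{X(a),X(a')\}\ge\mathrm{var}\{X(a)\}$, and the variance is non-decreasing in $a$.

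If $B$ is Brownian motion, the process $B[\mathrm{var}\{X(a)\}]$ therefore has the same variances as $X$ on $[0,b]$ and no larger covariances. By the inequality of \citet{slepian}, it is at least as likely as $X$ to cross any given upper boundary. Since $\sup_{v\ge0}\{B(v)-v/2\}$ is standard exponential, part 3 follows. The same argument applies to $t'\le t\le0$ and bounds $\Lambda_\rho^-$. As $\Lambda_\rho=\max(\Lambda_\rho^+,\Lambda_\rho^-)$, part 1 follows from \eqref{eq:same}.
\end{proof}

The condition in part 2 is mild. It holds as soon as the number of sites having a neighbour within a fixed multiple of the range grows faster than $(\log n)^2$. For $d\le4$ it covers every infill design, lattices on increasing or mixed domains, and ranges shrinking as fast as the spacing of the sites. The last of these is the natural description of the settings in which \citet{kaufman} found low coverage. Because the sequences are arbitrary, the convergence is uniform over all designs and parameters with $Q\ge a_n(\log n)^2$, for any given $a_n\to\infty$.

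Part 3 applies under infill sampling, where there is no consistent estimator of $\rho$ when $d\le3$. If the likelihood interval for $\rho$ lies entirely above $\rho_0$, then $\Lambda_\rho^+>x$. Its lower end, with cut-off $2\log20\approx5.99$, is therefore an asymptotically valid 95\% lower confidence bound for the range, whatever the domain and the smoothness.

\section{Nearly Least Favourable Designs}

\subsection{Setup}

The comparison with Brownian motion may look wasteful for a likelihood that is analytic in $\rho$. We now show that it is not. A large group of widely spaced pairs carries almost no information until the range reaches a threshold, and then becomes informative abruptly. Several groups can be arranged to become informative one after another, so that the log likelihood takes independent steps.

Let $\rho_0=1$, and let $q=q_n$ be integers with $q\to\infty$ and $q=o\{(\log n)^2\}$. Fix an integer $k$, put $\varepsilon=k^{-1/4}$, and define $a$ by $q^{1/2}a^{2k}=(\log n)/4$, so that $a\to\infty$. With $t_0=0$, set
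\[
l_j=q^{1/2}a^{j+k},\qquad t_j-t_{j-1}=a^{1/2}/l_j,\qquad m_j=\lceil\varepsilon^2/K_{t_j}(l_j)^2\rceil\qquad(-k<j\le k).
\]
For large $n$,
\begin{equation}\label{eq:times}
l_j(t_k-t_j)\le2a^{-1/2},\qquad t_k-t_{-k}\le2(aq)^{-1/2},
\end{equation}
and $m_j\le n^{1/2+o(1)}$. The design lies on a line. It consists of $q$ pairs of sites at distance one, $m_j$ pairs at distance $l_j$ for each $j$, and enough single sites to make $n$ in all. Distinct pairs and single sites are placed at least $n$ apart.

\subsection{Limiting Coverage}

\begin{theorem}\label{thm:example}
Let $\nu>0$, $d\ge1$, $q_n\to\infty$ and $q_n=o\{(\log n)^2\}$. There are designs with $Q\asymp q_n$ and $V=n/4$ on which the maximum likelihood estimators of $\sigma^2$ and $\rho$ are consistent and, for all $x>0$,
\[
\lim\pr(\Lambda_c\le x)=\lim\pr(\Lambda_\rho\le x)=(1-e^{-x/2})^2 .
\]
\end{theorem}

\begin{proof}
First keep $k$ fixed, and let $\mu(t)$ be the vector with entries $\mu_j(t)=m_j^{1/2}K_t(l_j)$. Then $\mu_j(t_j)\to\varepsilon$, and the derivative of $\log\mu_j$ is $\asymp l_j$ for $|t|\le1$. Since $l_j(t_j-t_{j-1})\to\infty$, we have $\mu_j(t_i)\to0$ for $i<j$. By \eqref{eq:times}, $\mu_j(t_i)\to\varepsilon$ for $i\ge j$. So the increments $\mu(t_i)-\mu(t_{i-1})$ converge to orthogonal vectors of length $\varepsilon$.

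Here $V=n/4$ and $Q=2qK(1)^2+2k\varepsilon^2+o(1)$, so we are in case (d) of the last proof. Also $|F(t_i)|\lesssim qt_i^2+\|\mu(t_i)-\mu(0)\|^2+o(1)$ is bounded. In \eqref{eq:shape} we have $r^*\asymp\log q$, so only the $q$ pairs at distance one lie outside $\cI$. Hence $\|t_iH\|^2\lesssim qt_i^2\to0$, and
\[
\langle\bar E_{t_i},\bar E_{t_j}\rangle/2=\{\mu(t_i)-\mu(0)\}\trans\{\mu(t_j)-\mu(0)\}+o(1).
\]
By \eqref{eq:prof}, the sequences $\log R(t_i)$ and $\log R(t_{-i})$ $(i=0,\ldots,k)$ converge jointly to two independent random walks with $N(-\varepsilon^2/2,\varepsilon^2)$ steps.

As $k\to\infty$ we have $\varepsilon\to0$ and $k\varepsilon^2\to\infty$, so the maximum of each walk converges in distribution to $\sup_{v\ge0}\{B(v)-v/2\}$. Now let $k=k_n\to\infty$ so slowly that $Q\asymp q$ and the maxima $Y^\pm=\max_{0\le i\le k}\log R(t_{\pm i})$ converge to independent standard exponential variables.

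We have $\Lambda_\rho^\pm\ge2Y^\pm$, while Theorem \ref{thm:asymp} gives $\limsup\pr(\Lambda_\rho^\pm>x)\le e^{-x/2}$. Thus $\pr(2Y^\pm\le x<\Lambda_\rho^\pm)\to0$, and $\pr(\Lambda_\rho\le x)\to(1-e^{-x/2})^2$. The result for $\Lambda_c$ follows from \eqref{eq:same}. Consistency follows from the localization step, since $T_b$ shrinks to zero.
\end{proof}

The limit in Theorem \ref{thm:example} is the law of the likelihood ratio statistic for a change-point or threshold with a small jump \citep{siegmund,hansen}. The theorem shows that $(\log n)^2$ in Theorem \ref{thm:asymp} cannot be replaced by any sequence of smaller order.

Together, the two theorems answer our question numerically. Take $d\le4$ and any $\nu$, and consider all sequences of designs and true values with $Q\to\infty$. The worst limiting coverage of the likelihood interval for $c$ satisfies
\[
1-2e^{-x/2}\le\inf\,\liminf_{n\to\infty}\pr(\Lambda_c\le x)\le1-2e^{-x/2}+e^{-x}.
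\]
At the usual cut-off of 3.84 it lies between 70\% and 73\%. The smallest cut-off that guarantees 95\% lies between $-2\log(1-0.95^{1/2})>7.35$ and $2\log40<7.38$. In regular cases, using the larger cut-off lengthens the interval by a factor of about 1.39.

\section{Discussion}

The designs of Section 3 need very large samples before the limit is approached, and their purpose is to mark the worst case. The practical conclusion is the one in part 2 of Theorem \ref{thm:asymp}: the ordinary likelihood interval for $c$ can be justified without choosing an asymptotic framework and without bounding the range. We have not studied the speed of this convergence, either theoretically or by simulation.

Several constants remain unknown. We have not evaluated the constant in Theorem \ref{thm:finite}, and the powers of $1+x$ there are unlikely to be the best possible. We have also not proved the analogue of Theorem \ref{thm:ville} for $\rho\le\rho_0$. On that side the sets in the proof are intersections of exteriors of ellipsoids, and Anderson's inequality does not apply. Such a result would make 7.38 a valid two-sided cut-off for the range under infill sampling; at present the upper confidence bound in that setting rests on Theorem \ref{thm:finite} alone. The same is true of intervals for $c$ when $Q$ is bounded, or when $d\ge5$ and $V$ is bounded.

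Finally, we have taken the mean and the smoothness to be known and the observations to be exact. Our arguments use the fact that, once the scale is removed, the model is a single ordered curve. An unknown smoothness or nugget replaces the curve by a surface, and we do not know whether a cut-off free of the design then exists.

\end{document}
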